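# Exact Learning of Matrix Groups via Teaching Assistants

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that in the teaching assistant model of Arvind and Vinodchandran the class of *all* matrix groups over a fixed finite field is exactly learnable in deterministic polynomial time with an SPP-assistant. This class contains the permutation groups and the linear spaces, for which such learners were known. When the field is part of the input and has arbitrary characteristic, we give a zero-error randomized learner. It can be made deterministic if and only if primitive elements of finite fields are computable in $\mathrm{FP}^{\mathrm{SPP}}$. The results extend to subgroups of any finite group with an efficiently computable subnormal series whose factors are matrix groups. As a negative result, we show that a UP-assistant does not suffice. The upper bounds use the classification of finite simple groups.

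## 1 Introduction

Arvind and Vinodchandran [3] refined Angluin's model of exact learning [1] by placing an assistant between the learner and the teacher. The assistant sees the target only through membership queries, and the complexity of the assistant measures the difficulty of the concept class. They proved that the class SYM of permutation groups is learnable with an LWPP-assistant, and that the class $\mathrm{LS}(p)$ of linear spaces is learnable with an SPP-assistant. They asked whether an SPP-assistant suffices for SYM.

The FIND-GROUP algorithm of Arvind and Kurur [2] answers that question. Using an SPP oracle, it finds generators of a permutation group from a membership test. In another direction, Vinodchandran [21] placed membership and order verification for solvable black-box groups in SPP. To our knowledge these are the strongest published results of this kind.

All these algorithms follow a chain of subgroups in which each step has small index or an abelian quotient. Such a chain singles out one element in each coset, and a unique witness is something an SPP machine can find. The group $\mathrm{GL}(n,q)$ has no such chain. Canonical coset representatives have been constructed for special pairs of classical groups [17], but a learner needs them for an arbitrary unknown subgroup. The purpose of this paper is to construct them.

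### Summary of results

Our main result (Theorem 6.5) is that for every $q$ the class $\mathrm{MAT}(q)$ of all subgroups of $\mathrm{GL}(n,q)$ is FP-learnable with an SPP-assistant. Permutation matrices and translation matrices give the results of [2] and [3] for SYM and $\mathrm{LS}(p)$ as special cases.

Over arbitrary finite fields we get a zero-error learner running in expected time polynomial in $n$ and $\log q$. It uses randomness only to construct finite fields with primitive elements, and every deterministic learner would have to find primitive elements too. Theorem 6.6 extends the result to groups built from matrix groups of different characteristics, such as $\mathrm{GL}(n,\mathbf Z/m\mathbf Z)$. Theorem 7.1 shows that SPP cannot be replaced by UP, the next smaller assistant class of [3].

The proof first computes the order of the target by an exact count. It then finds a Sylow subgroup for the characteristic $p$. By Sylow's theorem, this reduces choosing an element of a coset to the case of $p$-solvable groups, where a suitable chain can be constructed.

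Several ingredients are borrowed. Searching under a uniqueness promise comes from [6, 11], and its use with canonical coset representatives from [2]. The recursion in Lemma 3.3 is that of Babai and Luks [5]; see [14] for related work on solvable matrix groups. The case analysis in Lemma 5.2 follows the pattern of Aschbacher's theorem [4]. Looking for small modules inside a tensor square is familiar from matrix group recognition [15].

Section 2 contains definitions. Section 3 treats monomial and unitriangular groups, and Section 4 computes orders. Sections 5 and 6 give the learners for $p$-solvable groups and for all matrix groups. Section 7 proves the lower bound.

## 2 Notations and preliminary definitions

For a prime $\ell$, let $d_\ell$ be the largest power of $\ell$ dividing $d$. We write $G_a$ for the stabilizer of $a$ in $G$, and $V^G$ for the fixed space of a module $V$. Subspaces are encoded by reduced echelon bases, so each has exactly one code.

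The *gap* of a nondeterministic machine is its number of accepting paths minus its number of rejecting paths. Gaps of polynomial-time oracle machines are closed under subtraction, exponential sums and polynomial products [6].

An assistant answers yes/no queries about the target concept $c$. It is an *SPP-assistant* if some polynomial-time nondeterministic machine with oracle $c$ has gap 1 when the answer is yes and gap 0 otherwise. This must hold for every query and every concept in the class. For a *UP-assistant*, the machine must have one accepting path when the answer is yes and none otherwise. A class is *FP-learnable* with an assistant if a deterministic polynomial-time learner, querying only the assistant, outputs a representation of $c$. It is *ZPP-learnable* if a randomized learner does so without error in expected polynomial time.

The concepts of $\mathrm{MAT}(q)$ are the subgroups of $\mathrm{GL}(n,q)$, represented by generator sets. In the class MAT a description of the field is also part of the input, and time is measured in $n$ and $\log q$. Every concept has a representation of polynomial size, so we omit the size parameter of [3]. Membership in a matrix group given by generators is not known to be in P. Thus these classes are not known to be honest in the sense of [3], but the definition of learning does not need this.

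**Definition 2.1** Let $f(O,x)$ be a partial function of an oracle $O$ and a string $x$, with values of a fixed polynomial length. We call $f$ *computable* if there is a polynomial-time nondeterministic oracle machine such that, whenever $f(O,x)$ is defined, its gap on $(x,y)$ is 1 for $y=f(O,x)$ and 0 for all other $y$.

The word has this meaning throughout the paper.

**Lemma 2.2**

1. *A deterministic polynomial-time algorithm that calls computable functions, only within their domains, defines a computable function. An oracle may be replaced by a computable predicate.*
2. *If an integer $g(O,x,w)$ is computable for all $w$ of a given polynomial length, then $\sum_w g(O,x,w)$ is a gap function.*
3. *If a predicate is computable for all such $w$ and is promised to have at most polynomially many solutions, then the list of solutions is computable.*

*Proof.* For part 1, guess the answers to the calls and multiply the corresponding gaps. The first wrong answer belongs to a legal call, so it contributes a factor 0. For part 2, guess $w$ and the value of $g$, and multiply that value by its gap.

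For part 3, let $t$ be the promised bound. Check that $y$ is a sorted list of distinct solutions. Then produce $\sum(-1)^{|Z|}$, summed over all sets $Z$ of at most $t$ solutions missing from $y$. The sum is 1 if none is missing and 0 otherwise. ∎

We refer to part 3 as *search*. Search computes factorizations of integers and of polynomials over finite fields, and discrete logarithms. Given polynomial factorization, Rónyai's algorithms [18] compute in deterministic polynomial time composition series of modules, and radicals and primitive idempotents of matrix algebras over finite fields. So these are computable too.

A group is *hidden* if it is given by a membership test. We apply Lemma 2.2 only to bounded depth. Each routine calls earlier routines, and a loop that shrinks a hidden group only appends polynomial-time conditions to its membership test.

By restriction of scalars it suffices to consider $\mathrm{GL}(n,p)$ with $p$ prime. "Polynomial" means polynomial in $n$ and $\log p$. Until Theorem 6.5, the input includes *field data*: a primitive polynomial over $F_p$ of each degree up to a suitable polynomial bound. By finding roots we then have a primitive element in every field that occurs.

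## 3 Learning monomial and unitriangular groups

We begin with a form of the argument of [2] that applies to extensions. In the families of groups below, elements have unique codes and the operations take polynomial time.

**Definition 3.1** A family of groups $\Gamma$ is *manageable* if the following hold.

1. From a hidden $Q\le\Gamma$ we can compute generators, the order, and a string called the *table* of $Q$.
2. From the table and $c\in\Gamma$ we can compute, without the membership test, an element of $cQ$ that does not depend on the choice of $c$ in that coset.

The groups $\mathbf Z/N\mathbf Z$ are manageable, since $N$ can be factored. The symmetric groups are manageable by [2]: the table is a generator set, and the representative is the lexicographically least element.

A *computable series* is a chain $G=G_0\rhd\dots\rhd G_s=1$ of polynomial length with the following uniformly computable maps:

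- homomorphisms $\varphi_i:G_{i-1}\to\Gamma_i$ with kernel $G_i$;
- maps $\sigma_i:\varphi_i(G_{i-1})\to G_{i-1}$ with $\varphi_i\sigma_i=\mathrm{id}$.

**Lemma 3.2** *Suppose $G$ has a computable series whose groups $\Gamma_i$ come from finitely many manageable families. Then generators and the order of a hidden $H\le G$ are computable.*

*Proof.* Define the coordinates $c_j$ of $y\in G$ by $y_0=y$, $c_j=\varphi_j(y_{j-1})$ and $y_j=\sigma_j(c_j)^{-1}y_{j-1}$. Let $Q_j=\varphi_j(H\cap G_{j-1})$. Call $y$ *reduced at $j$* if $c_j$ is the chosen representative of $c_jQ_j$.

Right multiplication by $h\in H\cap G_{j-1}$ preserves $c_1,\dots,c_{j-1}$ and replaces $c_j$ by $c_j\varphi_j(h)$. Hence each coset $y(H\cap G_i)$ has exactly one element that is reduced at all $j>i$.

Process $i=s,\dots,1$. With the tables for $j>i$ known, test whether $c\in Q_i$ by searching for the reduced $y\in H\cap G_{i-1}$ with $\varphi_i(y)=c$. This test uses only the oracle and the stored tables. From it compute generators, the order and the table of $Q_i$. The reduced preimages of all these generators generate $H$, and $|H|=\prod_i|Q_i|$. ∎

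The lemma applies to the unitriangular group over $F_p$, filtered by its entries along successive superdiagonals. The generators found there form a polycyclic sequence, from which membership can be tested in polynomial time. The lemma also applies to the monomial group over a finite field $F$, with factors $S_n$ and $F^\times$.

**Lemma 3.3** *Let $R$ be a hidden subgroup of a given conjugate of one of these two groups, with a polynomial-time linear representation. Given $y$, we can compute $g\in R$ such that $gy$ depends only on the orbit $Ry$, in each of these cases:*

1. *the representation is unitriangular over $F_p$, and $y$ is a vector or a subspace;*
2. *it is monomial, its permutation part is an $r$-group for a prime $r$, and $y$ is a vector;*
3. *it is diagonal, and $y$ is a subspace.*

We call $gy$ the *canonical point* of the orbit.

*Proof.* Lemma 3.2 supplies generators for each stabilizer used below. They depend only on that stabilizer as a set.

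(1) Let $(V_i)$ be the standard invariant flag. Write the subspace $y$ in reduced echelon form, with last nonzero coordinates as pivots. Read the rows by increasing pivot, each from right to left. An initial segment of the entries carries the same information as an initial segment of the list of spaces $(y\cap V_i)+V_c$, with $i$ increasing and $c<i$ decreasing. So $R$ preserves agreement on initial segments.

Treat the entries in turn. The stabilizer of those already treated is a $p$-group. It therefore either fixes the next entry or has a generator that moves it through all of $F_p$. In the second case apply the power that makes the entry 0. For a vector, use the line it spans, since $R$ acts trivially on any line it fixes.

(2) We treat the restriction of $y$ to an invariant set $\Delta$ of coordinates recursively.

- If $|\Delta|=1$, then $R$ multiplies the entry by a subgroup of $F^\times$. If the entry is nonzero, make its discrete logarithm least.
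- If $R$ is intransitive on $\Delta$, treat the first orbit. Then pass to the stabilizer of the resulting restriction and treat the rest.
- Otherwise, compute from the generators a system of $r$ blocks. Its kernel $R'$ has index $r$. Treat $ty$ under $R'$ for each of $r$ coset representatives $t$, and keep the least restriction.

By induction the resulting restriction depends only on the orbit. A transitive call makes $r$ passes over $\Delta$, each through orbits of size at most $|\Delta|/r$. So the total number of calls is polynomial.

(3) A diagonal group preserves the pivot positions and acts diagonally on the entries of the echelon form. Apply (2). ∎

## 4 Computing the order of the target

Let $H\le\mathrm{GL}(n,p)$ be hidden. Let $\kappa$ be the representation on $Y=F_p^n\oplus\mathrm{End}(F_p^n)$, where the action on the second summand is conjugation. In this section an *algebra* is a unital subalgebra of $\mathrm{End}(Y)$, and $A(P)$ is the span of $\kappa(P)$. We use algebras as names for Sylow subgroups.

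**Lemma 4.1** *For each prime $\ell$ and algebra $A$ we can compute a subgroup $U_\ell(A)\le H$, with its order and a membership test, such that:*

1. *$\kappa(U_\ell(A))\subseteq A$;*
2. *$P\le U_\ell(A(P))$ for every $\ell$-subgroup $P$ of $H$;*
3. *in a computed basis, $U_\ell(A)$ is unitriangular if $\ell=p$, and otherwise is monomial over an extension field with permutation part an $\ell$-group.*

*Proof.* Suppose first that $A=A(P)$. We find, from $A$ alone, a basis in which $P$ is unitriangular or monomial. For $\ell=p$ a composition series of $F_p^n$ gives one.

For $\ell\ne p$, let $e$ be the largest power of $\ell$ such that the $e$-th roots of unity have degree at most $n$ over $F_p$. They generate a splitting field $F$ for all subgroups of $P$. We maintain a decomposition of $F^n$ into summands permuted by $P$, starting with a single summand.

Suppose a summand $V_1$ has dimension greater than 1. Let $e_1$ be its projection and $P_1$ its stabilizer. The maps $y\mapsto e_1a(y)e_1$, for $a\in A$, span the same space of operators on $\mathrm{End}(V_1)$ as $P_1$ does, because elements outside $P_1$ contribute zero. So we can compute submodules and fixed points of $P_1$ on $\mathrm{End}(V_1)$.

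If the commutant of $P_1$ is larger than $F$, it is split semisimple, and we write $e_1$ as a sum of two nonzero orthogonal idempotents in it. Otherwise $V_1$ is absolutely irreducible, hence induced from a subgroup of index $\ell$. Then $\mathrm{End}(V_1)$ has a submodule $Fy$ with a nontrivial character $\chi$; choose any such $y$. By Schur's lemma each $\chi^i$ occurs at most once, so the commutant of $\ker\chi$ is $F[y]$. This algebra is split semisimple, and $P_1$ permutes its primitive idempotents.

In both cases we have split $e_1$ into idempotents whose distinct $P$-conjugates are orthogonal. These conjugates span the $A$-module generated by the new idempotents, and they are its primitive idempotents. We can therefore compute them and refine the decomposition. After at most $n$ rounds $P$ is monomial.

Now run this procedure, with a time bound, on an arbitrary algebra $A$. Let $U_\ell(A)$ consist of those $g\in H$ with $\kappa(g)\in A$ that are unitriangular or monomial, respectively, in the basis found. Lemma 3.2 applies to this group. If the procedure fails, or the permutation part is not an $\ell$-group, use the trivial group instead.

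The last exception does not occur for $A=A(P)$. For each $P$-orbit on pairs of coordinates, $A$ preserves the span of the corresponding matrix units. So the permutation part lies in the 2-closure of an $\ell$-group, which is an $\ell$-group [22]. ∎

**Theorem 4.2** *The order of $H$ is computable.*

*Proof.* Let $\pi$ consist of $p$ and the primes dividing $|\mathrm{GL}(n,p)|$, and put $\omega=|\pi|$ and $N=\dim\mathrm{End}(Y)$. Consider pairs $(d,k)$, where $d$ divides $|\mathrm{GL}(n,p)|$ and $k=(k_\ell)\in\{1,\dots,N\}^\pi$. Put
$$X_\ell=\{A:\ \dim A=k_\ell,\ d_\ell\text{ divides }|U_\ell(A)|\}.$$
Call the pair *feasible* if every $X_\ell$ is nonempty. In that case $d$ divides $|H|$.

Let $k_\ell^*=\dim A(P)$ for a Sylow $\ell$-subgroup $P$ of $H$. If $d=|H|$, every member of $X_\ell$ contains $A(P)$ for some such $P$, so feasibility implies $k_\ell\ge k_\ell^*$. The pair $(|H|,k^*)$ is feasible, and for it each $X_\ell$ is a single $H$-conjugacy class. We call it the *good pair*.

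**Claim 4.2.1** *There is a gap function $w(d,k)$ that is 0 on infeasible pairs and 1 on the good pair.*

*Proof.* Fix $r\in\pi$ and $A\in X_r$, and write $U=U_r(A)$. If $r=p$, let $Y_\ell=X_\ell$. If $r\neq p$, let $Y_\ell$ be the set of linear projections of $\mathrm{End}(Y)$ onto members of $X_\ell$. Let $B(y)\in X_\ell$ be the algebra belonging to $y\in Y_\ell$. Each algebra arises $m_\ell$ times, where $m_\ell=1$ in the first case and $m_\ell=p^{k_\ell(N-k_\ell)}$ in the second.

Lemma 3.3 applies to the action of $U$ on these subspaces or projections. It also applies to subgroups of $U$ acting on matrices by right multiplication, so their left cosets can be counted through canonical points. Hence the following are gap functions:

- $c_0(A)=|H_A:U|$;
- $c_\ell(A)$, the number of pairs $(y,hU_y)$ with $y\in Y_\ell$ canonical under $U$ and $h\in H_{B(y)}$.

Define
$$w_r=\sum_{A\in X_r}\left(\frac{|U_r(A)|}{d_r}\right)^{\omega+1}c_0(A)\prod_{\ell\in\pi}c_\ell(A).$$
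This is a gap function, and it vanishes if some $X_\ell$ is empty. At the good pair $Y_\ell$ is $U$-invariant and $X_\ell$ is one $H$-orbit, so
$$c_\ell(A)=\sum_{y\in Y_\ell}\frac{|U_y|}{|U|}\cdot\frac{|H_{B(y)}|}{|U_y|}=\frac{m_\ell\,d}{|U|}.$$
Also $\sum_{A\in X_r}|H_A|=d$. Therefore $w_r$ takes the value
$$D_r=(d/d_r)^{\omega+1}\prod_\ell m_\ell .$$

The integer $D_r$ depends only on $(d,k,r)$. Its prime factors lie in $\pi\setminus\{r\}$, so the numbers $D_r$ have greatest common divisor 1. Compute integers $b_r$ with $\sum_r b_rD_r=1$, and put $w=\sum_r b_rw_r$. ∎

Arrange the pairs in polynomially many levels, first by decreasing $\lfloor\log_2d\rfloor$ and then by increasing $\sum_\ell k_\ell$. In the first level containing a feasible pair, the good pair is the only feasible one. The sum of $w$ is thus 1 over this level and 0 over each earlier level. Test the levels in order and stop at the first sum equal to 1. On that level $w$ identifies the good pair. ∎

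We next record what orders let us compute. A *tower* is a sequence of spaces starting with $F_p^n$, in which each space is a subquotient of its predecessor or of the endomorphism space of its predecessor. Echelon bases identify each space with a coordinate space. An *object* is a tower with a list of vectors, subspaces and endomorphisms of its spaces.

An element of $\mathrm{GL}(n,p)$ carries a tower to another tower and induces isomorphisms between corresponding spaces. This gives a polynomial-time action on objects. A group that fixes a tower acts on each of its spaces.

A *hidden coset* is a nonempty set $C=xL=L'x$, given by membership tests for $C$ and for the groups $L$ and $L'$.

**Corollary 4.3** *For a hidden coset $C$ and objects $a,b$, we can compute whether $C_{a\to b}=\{g\in C:ga=b\}$ is empty. For a hidden group fixing a tower, we can compute the linear span of its action on any space of the tower.*

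*Proof.* Take the block diagonal matrices from $L'_b\times L_a$, together with all
$$\begin{pmatrix}0&g\\ h^{-1}&0\end{pmatrix},\qquad g,h\in C_{a\to b}.$$
They form a hidden group. Its order is $|L'_b||L_a|$ if $C_{a\to b}$ is empty, and twice that otherwise. In the second case $C_{a\to b}$ is a hidden coset of $L_a$.

A unital algebra contains the action of $L$ exactly when the elements of $L$ mapping into it form a subgroup of order $|L|$. Search for such an algebra in increasing dimension. The first solution is the span, and it is unique. ∎

## 5 Learning $p$-solvable groups

We first recall some consequences of the classification. A group $J$ is *almost simple* with socle $T$ if $T\le J\le\mathrm{Aut}(T)$ for a nonabelian simple group $T$.

**Proposition 5.1** *There is a constant $c$ with the following property. Let $J$ be almost simple with socle $T$, and let $s$ be the least size of a nonidentity conjugacy class of $J$.*

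1. *$|J:T|\le c\log|T|$.*
2. *At most $s^c$ elements of $J$ lie in classes of size $s$.*
3. *If $J\le\mathrm{PGL}(m,E)$, where $E$ has characteristic $p$, and $T$ is not of Lie type in characteristic $p$, then $s\le m^c$.*

*Proof.* Part 1 follows from the list of outer automorphism groups [10, §5.1]. Finitely many groups can be absorbed into $c$. If $T$ is alternating of large degree $k$, the smallest class consists of the transpositions or of the 3-cycles, and $m\ge k-2$ [10, §5.3].

Let $T$ be of Lie type, of rank $e$ over $F_{q_0}$. Then $J$ has $q_0^{O(e)}$ classes [13], and a long root element has $q_0^{O(e)}$ conjugates. Nontrivial projective representations outside the defining characteristic have degree $q_0^{\Omega(e)}$ [12]. In particular $s\ge q_0^{\Omega(e)}$. Parts 2 and 3 follow. ∎

Take $c$ large, and fix a polynomial bound $t\ge\max(2^c,n^c,c\log|\mathrm{GL}(n,p)|)$.

**Lemma 5.2** *For a hidden group $1\ne L\le\mathrm{GL}(n,p)$ we can compute an $L$-fixed tower, with last space $V$ and action $\rho:L\to\mathrm{GL}(V)$, of one of the following types.*

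- **(a)** *A computed vector of $V$ has an orbit of size between 2 and $t$.*
- **(b)** *$\rho(L)=\langle z\rangle\neq1$ for a computed $z$ that is irreducible or a $2\times2$ transvection.*
- **(c)** *$V$ is irreducible. Put $E=\mathrm{End}_L(V)$ and $M=\mathrm{End}_E(V)$. The group $\bar L$ induced on $M$ is almost simple of order greater than $t$, and its socle $T$ is of Lie type in characteristic $p$. The preimage of $T$ is absolutely irreducible on $V$ over $E$. Every composition factor $W$ of $M$ satisfies $\mathrm{End}_T(W)=\mathrm{End}_L(W)$.*

*Proof.* Modules and dimensions are over $F_p$ unless stated otherwise. Corollary 4.3 lets us compute composition series.

The *unipotent test* on a module $X$ looks for a non-fixed vector $y$ that is fixed modulo $X^L$. If there is one, a suitable two-dimensional quotient of $\langle y\rangle+X^L$ has type (b). The test succeeds whenever $L$ acts nontrivially on a submodule whose composition factors are all trivial.

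We may therefore start with a nontrivial composition factor $V$ of $F_p^n$. Define $E$ and $M$ as in (c), and let $m=\dim_EV$. If $m=1$ we have type (b), and $z$ is obtained from $|\rho(L)|$ and a primitive element of $E$. Otherwise let $W$ range over $V$ and the composition factors of $M$, and apply these rules to $\mathrm{End}(W)$:

- If the unipotent test succeeds, return type (b).
- If $L$ induces a group of order between 2 and $t$ on a composition factor, return type (a).
- If a nontrivial composition factor has dimension less than $\dim V$, make it the new $V$ and repeat.

There are at most $n$ rounds. When no rule applies we have the following property.

> (∗) $L$ acts trivially on every submodule of such an $\mathrm{End}(W)$ that contains the identity and has dimension at most $\dim V$. It also acts trivially on every submodule on which it induces a group of order at most $t$.

Let $Z=\rho(L)\cap E$, so that $\bar L=\rho(L)/Z$. Let $N/Z$ be a minimal normal subgroup of $\bar L$.

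*The group $N$ is absolutely irreducible.* Its $E$-span $B$ is semisimple, $L$-invariant and larger than $E$. Suppose $B\ne M$. If the center of $B$ is larger than $E$, take the center. Otherwise $M$ is the tensor product of $B$ and its commutant, and we take the smaller factor. Either way we get an invariant algebra of $E$-dimension between 2 and $m$. As $M^L=E$, this contradicts (∗).

*Suppose $N/Z$ is abelian.* Representatives of its elements span $M$. They are eigenvectors for conjugation by $N$, with distinct characters. So $|N/Z|=m^2$. The centralizer of $N/Z$ in $\bar L$ embeds in $\mathrm{Hom}(N/Z,E^\times)$, and hence equals $N/Z$. Thus $N/Z$ is the only nontrivial abelian normal subgroup of $\bar L$. It is not central, because a central minimal normal subgroup has prime order.

*Suppose $N/Z=T^k$ with $T$ nonabelian simple.* Then $N$ is the central product of $Z$ and quasisimple groups $N_1,\dots,N_k$, and $M$ is the tensor product of their $E$-spans $B_i$. Since $N_i$ is perfect and nonabelian, the subquotient $\bigoplus_iB_i/E$ of $M$ has an $L$-composition factor $W$ on which $N$ acts nontrivially.

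By Clifford's theorem $W=\bigoplus_i[W,N_i]$, and $L$ permutes these summands transitively. Their projections span a submodule of $\mathrm{End}(W)$ of dimension $k\le\dim V$. So $k=1$ by (∗). An element centralizing $N/Z$ centralizes the perfect group $N_1$, and is therefore scalar. Hence $\bar L$ is almost simple. For any composition factor $W$ of $M$, the action on $\mathrm{End}_T(W)$ factors through $\bar L/T$, so it is trivial by (∗).

It remains to tell these cases apart. Membership in $\bar L$ and sizes of conjugacy classes are computable, and small classes can be listed by search. Search for the elements whose class consists of at most $m^2$ pairwise commuting elements. They form $N/Z$ in the abelian case and $\{1\}$ in the other, so the search is legal. In the abelian case a noncentral solution, viewed as a vector of $\mathrm{End}(M)$, gives type (a).

In the almost simple case, search for the elements with class size $s=2,3,\dots,t$, stopping at the first success. These searches are legal by Proposition 5.1(2). A success gives type (a). If there is none, Proposition 5.1(3) gives type (c). ∎

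Recall that a group is *$p$-solvable* if no nonabelian composition factor has order divisible by $p$. Type (c) cannot occur for such a group or its subgroups.

**Theorem 5.3** *For a hidden $p$-solvable group $L$ we can compute:*

1. *an element of any hidden coset $C=xL$;*
2. *generators of $L$;*
3. *an element of order $\ell$, for any prime $\ell$ dividing $|L|$.*

*Proof.* (1) If $L=1$, use search. Otherwise apply Lemma 5.2, and call the tower $\tau$.

In type (a), let $a$ be $\tau$ with the given vector. List the at most $t$ objects of $Ca$ by search, and let $b$ be the first.

In type (b), $L$ fixes $(\tau,z)$. So $C$ carries this object to a single object $(\tau',z')$, which we find by search. Let $a=(\tau,v)$ with $zv\ne v$. Then $Ca$ is one orbit of $\langle z'\rangle$. This group is unitriangular in a suitable basis or diagonalizable over $F_p[z']$. By Lemma 3.3 we can search for the canonical point $b$ of $Ca$.

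Replace $C$ by $C_{a\to b}$ and repeat. Each round at least halves $|C|$.

(2) In type (a), use (1) to choose an element taking $a$ to each point of its orbit, and continue with $L_a$. In type (b), choose a preimage of $z$ and continue with $\ker\rho$. The chosen elements generate $L$.

(3) Let $\varphi$ be the action on the small orbit in type (a), and let $\varphi=\rho$ in type (b). If $\ell$ divides $|\ker\varphi|$, continue with the kernel. Otherwise find an element of order $\ell$ in $\varphi(L)$. For a cyclic group this is immediate. For a permutation group, find generators and apply Kantor's polynomial-time algorithm for elements of prime order [9]. Choose a preimage by (1), and take a suitable power. ∎

## 6 Learning matrix groups

We now deal with type (c), keeping the notation of Lemma 5.2. Since $c$ is large, $T$ lies outside any prescribed finite list of groups. Thus $T$ is generated by the $p$-elements of $\mathbf G^\sigma$, where $\mathbf G$ is a simple adjoint algebraic group over $\overline F_p$ and $\sigma$ is a Steinberg endomorphism. The quasisimple group $N_1\le\rho(L)$ covering $T$ is a quotient of $\mathbf G_{sc}^\sigma$, where $\mathbf G_{sc}$ is the simply connected form. Let $q_0$ be the field parameter of $T$ and $h$ the Coxeter number of $\mathbf G$.

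We use the following standard facts; see [7, Chapters 2 and 4], [8], [10, §5.4] and [16].

- **(F1)** A simple $\overline F_p\mathbf G_{sc}^\sigma$-module extends to $\mathbf G_{sc}$ and is a tensor product of Frobenius twists of simple restricted modules (Steinberg). Simple restricted modules remain simple for the Lie algebra $\mathfrak g$ of $\mathbf G_{sc}$ (Curtis).
- **(F2)** On such a module the fixed space of a Sylow $p$-subgroup is the highest weight line. Two opposite Sylow $p$-subgroups generate $\mathbf G_{sc}^\sigma$.
- **(F3)** A nontrivial composition factor of $\mathfrak g$ has a root as highest weight, is simple for $T$, and is realized for $T$ over $F_{q_0}$. For ${}^2B_2,{}^2G_2,{}^2F_4$ its dimension is $4,7,26$, respectively.
- **(F4)** An automorphism of $T$ preserving the isomorphism type of such a factor has no field part. That is, it comes from an algebraic automorphism of $\mathbf G$ commuting with $\sigma$. This follows from the description of $\mathrm{Aut}(T)$ and uniqueness in Steinberg's tensor product theorem.
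- **(F5)** If such an algebraic automorphism lies outside $\mathbf G$ and has prime order different from $p$, its centralizer in $T$ has order divisible by $p$ [7, §§4.5, 4.7].

**Lemma 6.1** *In type (c) the following hold.*

1. *$M$ has a composition factor $W$, faithful for $\bar L$, such that $|W|/|T|$ is polynomially bounded.*
2. *$\bar L$ consists of algebraic automorphisms of $\mathbf G$.*
3. *Let $P$ be a Sylow $p$-subgroup of $L$. Then $\Lambda=V^P$ is an $E$-line and $[V,P]$ is an $E$-hyperplane. The lines of $L\Lambda$ outside this hyperplane form one $P$-orbit. If $g\in L$ takes $\Lambda$ to one of them, then $L=\langle L_\Lambda,g\rangle$.*

*Proof.* By (F1), $M\otimes\overline F_p$ contains a twist of $\mathrm{End}(V_1)$ for some nontrivial simple restricted module $V_1$ on which the finite group is irreducible. The image of $\mathfrak g$ in $\mathrm{End}(V_1)$ is not scalar. So $T$ acts nontrivially on this image and, being perfect, on one of its composition factors. Hence some composition factor $W$ of $M$ involves, over $\overline F_p$, a twist $W_0$ of a nontrivial factor of $\mathfrak g$.

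As $\mathrm{End}_T(W)=\mathrm{End}_L(W)$ is a field, $W$ is simple for $T$. By (F3), $|W|\le q_0^{\dim W_0}$. For the Suzuki and Ree groups this is $O(|T|)$. For the other groups it is at most $q_0^{\dim\mathbf G}=O(|T|\cdot\mathrm{rank}\,\mathbf G)$. This proves part 1. Since $\bar L$ is linear over $\mathrm{End}_T(W)$, it preserves the type of $W_0$. So (F4) gives part 2.

For part 3 let $U=\rho(P)\cap N_1$. Apply (F2) to $V$ and its dual. It shows that $V^U$ is the highest weight line, and that $[V,U]$ is the sum of the weight spaces other than the lowest. Since $P$ is a $p$-group, $V^P=V^U$ and $[V,P]=[V,U]$. By Sylow's theorem $N_1$ is transitive on $L\Lambda$.

By the Bruhat decomposition, each line of $L\Lambda$ is a $U$-translate of an extreme weight line. It lies outside $[V,U]$ exactly when that weight is the lowest. These lines thus form one $U$-orbit, which is $P$-invariant.

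The group $\langle L_\Lambda,g\rangle$ contains $P$, so it also contains the stabilizer of the lowest weight line. Its image therefore contains $U$ and the opposite Sylow subgroup, and hence $N_1$. It is transitive on $L\Lambda$ and contains $L_\Lambda$, so it equals $L$. ∎

The next lemma is the step that lets us find Sylow $p$-subgroups.

**Lemma 6.2** *In type (c) we can compute a polynomial-time condition defining a proper subgroup of $\bar L$ of order divisible by $p$.*

*Proof.* We inspect a sequence of proper subgroups and stop if one has order divisible by $p$. We may therefore assume that each inspected subgroup has order prime to $p$, so that Theorem 5.3 applies to it.

*Step 1: finding an element.* Let $W$ be a smallest faithful composition factor of $M$. Take the first $\lfloor|W|/|\bar L|\rfloor+1$ nonzero vectors. There are polynomially many by Lemma 6.1, and their stabilizers are proper. If one stabilizer is nontrivial, compute a nonidentity element in it. Otherwise all these vectors lie in regular orbits, so two lie in the same orbit. Search then finds the unique element taking one to the other. Taking a power, we obtain $x\in\bar L$ of prime order $\ell$.

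**Claim 6.2.1** *Let $x\in\bar L$ have prime order $\ell$, and suppose $p$ does not divide the order of $C=C_{\bar L}(x)$. Then $x$ is a regular semisimple element of $\mathbf G$, we have $\ell\ge h$, and $|N_{\bar L}(C)|$ has a prime factor at most $h$.*

*Proof.* Clearly $\ell\ne p$, and $x\in\mathbf G$ by (F5). The connected centralizer $\mathbf S$ of $x$ is reductive and $\sigma$-stable. If it were not a torus, its $\sigma$-fixed points would include a nontrivial $p$-element, which would lie in $T$. So $\mathbf S$ is a maximal torus.

Write $x=\nu(\zeta)$, where $\nu$ is a cocharacter and $\zeta$ has order $\ell$. Use the affine Weyl group to move $\nu/\ell$ into the fundamental alcove. No root is trivial on $x$, so $\nu/\ell$ lies in the interior. The highest root $\theta$ then satisfies $h-1\le\langle\theta,\nu\rangle<\ell$.

The group $C/(C\cap\mathbf S)$ embeds in the automorphism group of the root system, whose prime divisors are all at most $h$. So we are done unless $C=\bar L\cap\mathbf S$. In that case $N_T(\mathbf S)$ normalizes $C$. By the Lang–Steinberg theorem it maps onto the $\sigma$-fixed subgroup of the Weyl group $N_{\mathbf G}(\mathbf S)/\mathbf S$.

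This fixed subgroup is nontrivial. If the Weyl group contains $-1$, that element is fixed. In the remaining types, $A_e$ with $e\ge2$, $D_{2e+1}$ and $E_6$, the map $\sigma$ acts on the Weyl group as an inner automorphism, and so has a nontrivial fixed point. ∎

*Step 2: reducing to type $A$.* Inspect $C=C_{\bar L}(x)$, and then $N_{\bar L}(C)$. The normalizer is proper, since $C\ne1$ does not contain $T$. An element belongs to it exactly when it conjugates each generator of $C$ to an element commuting with $x$.

Replace $x$ by an element of least prime order $\ell$ in this normalizer, and inspect its centralizer, again called $C$. The claim gives both $\ell\le h$ and $\ell\ge h$. So $h=\ell$ is prime. All Coxeter numbers outside type $A$ are even and greater than 2. Hence $\mathbf G=\mathrm{PGL}_\ell$.

*Step 3: $\ell$ odd.* Here $T$ is $\mathrm{PSL}(\ell,q_0)$ or $\mathrm{PSU}(\ell,q_0)$. Let $x'$ range over $x$ and the nonidentity elements $yx^i$, where $y$ is a generator of $C$ and $0\le i<\ell$. Inspect the proper subgroups
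$$C^*(x')=\{g\in\bar L: gx'g^{-1}=x'^{\pm1}\}.$$
We show that one of them has even order. We may assume $|C|$ is odd, so that $C\le\mathbf G^\sigma$.

First, some $x'$ is a regular element of order $\ell$ in $T$. If $x\in T$, take $x'=x$. Otherwise $x$ generates $\mathbf G^\sigma/T$, which has order $\ell$, and the scalar $\zeta$ lies in the general linear or unitary group. A lift $\tilde x$ has eigenvalues $\alpha\zeta^j$ for $0\le j<\ell$, so it is conjugate in that group to $\zeta\tilde x$. Hence $C\not\le\mathbf S$, and some generator $y$ of $C$ permutes the eigenlines of $\tilde x$ in an $\ell$-cycle. Each $yx^i$ does the same, so it is regular of order $\ell$. One of these elements lies in $T$.

A determinant-one lift of this $x'$ has eigenvalues $\beta\zeta^j$ with $\beta^\ell=1$, because $\ell$ is odd. It therefore has the same eigenvalues as its inverse. Semisimple elements of the special linear or unitary group with the same eigenvalues are conjugate in that group. So $|C^*(x')|$ is even.

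Compute an involution in it. Since $2<h$, the claim shows that its centralizer has order divisible by $p$.

*Step 4: $\ell=2$.* Now $T=\mathrm{PSL}(2,q_0)$ with $q_0$ odd, $\bar L\le\mathrm{PGL}(2,q_0)$, and $C$ is dihedral. Its derived group $R$ is cyclic, so it is generated by the commutators of the generators of $C$. It has index at most 4 in a torus of order $q_0\pm1$. Hence $R$ has at most six orbits on the $q_0+1$ Sylow $p$-subgroups.

Consider the $E$-lines of $V$ whose stabilizer in $\bar L$ has order divisible by $q_0=|\bar L|_p$. They are the fixed lines of the Sylow $p$-subgroups, so they form at most six $R$-orbits. Encode a line $\Lambda$ by the subspace $\{y\in M:yV\subseteq\Lambda\}$. The group $R$ is diagonalizable on $M$ over $F_{q_0^2}$, so Lemma 3.3(3) applies. Search for the at most six canonical lines, and return the stabilizer of the first. ∎

**Lemma 6.3** *For every hidden $L\le\mathrm{GL}(n,p)$ we can compute:*

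1. *an element of order $p$, if $p$ divides $|L|$;*
2. *a Sylow $p$-subgroup, with a polynomial-time membership test;*
3. *an element of any hidden coset $C=xL=L'x$.*

*Proof.* (1) Apply Lemma 5.2. In type (c), replace $L$ by the preimage of the subgroup from Lemma 6.2 and repeat. In types (a) and (b), proceed as in Theorem 5.3(3). That procedure chooses a preimage only when the kernel has order prime to $p$, so Theorem 5.3(1) still applies.

(2) Maintain generators of a $p$-subgroup $P$, initially trivial, and let $B$ be their enveloping matrix algebra. The group $L\cap(1+\mathrm{rad}\,B)$ is a $p$-group containing $P$, with the same span. Triangularize $B$, find this group by Lemma 3.2, and call it $P$. Then $N_L(P)$ is the stabilizer of $B$. Stop if $|P|=|L|_p$.

Otherwise $p$ divides $|N_L(P):P|$. Let $O\ge P$ be the kernel of $N_L(P)$ on the direct sum of its composition factors in $F_p^n$. This group is unitriangular in a known basis. If $O\neq P$, find it by Lemma 3.2 and replace $P$ by it. If $O=P$, apply (1) to the hidden image, which is isomorphic to $N_L(P)/P$. Choose a preimage by Theorem 5.3(1) and adjoin it to $P$. Each round enlarges $P$.

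(3) Compute Sylow $p$-subgroups $P\le L$ and $P'\le L'$, with spans $B$ and $B'$. By Sylow's theorem $C_{B\to B'}$ is nonempty. It is a hidden coset of $L_B=N_L(P)$, which is $p$-solvable. Apply Theorem 5.3(1). ∎

**Theorem 6.4** *Given field data, the family of all groups $\mathrm{GL}(n,p)$ is manageable.*

*Proof.* The following algorithm finds generators. Each "choose" is a call to Lemma 6.3(3).

```
GENERATORS(H)
  L ← H;  S ← ∅
  while |L| > 1 do
      apply Lemma 5.2 to L
      type (a): for each point b of the small orbit La,
                    choose g ∈ L with ga = b and add it to S
                L ← L_a
      type (b): choose g ∈ L with ρ(g) = z and add it to S
                L ← ker ρ
      type (c): compute a Sylow p-subgroup P of L;  Λ ← V^P
                search for the P-canonical line Λ' of LΛ outside [V,P]
                choose g ∈ L with gΛ = Λ' and add it to S
                L ← L_Λ
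  return S
```

In type (c), $P$ acts unitriangularly on $V$ in a computed basis. The search has exactly one solution by Lemmas 3.3(1) and 6.1(3). In every round the new group is proper, and together with the added elements it generates the old one. So there are at most $\log_2|H|$ rounds, and $S$ generates $H$.

The table records the data of all rounds. For a round of type (c) it also records elements $h_1,\dots,h_m\in L$ such that the hyperplanes $h_j^{-1}[V,P]$ have zero intersection. These exist by irreducibility, and are found by applying the generators of $L$ repeatedly to the defining functional.

The table gives a membership test for $H$ that does not use the oracle. Given $y$, go through the rounds, multiplying $y$ on the left so that it enters the next group. In type (a) use the stored transversal, and in type (b) a discrete logarithm. In type (c), pick $j$ with $h_jy\Lambda\not\subseteq[V,P]$. Lemma 3.3 gives $u\in P$ with $uh_jy\Lambda=\Lambda'$, and we continue with $g^{-1}uh_jy$.

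Reject if a step fails, and accept if the final element is the identity. Members of $H$ are accepted. Nonmembers are not, since all multipliers belong to $H$.

Given $c$, we thus have tests for $cH$, $H$ and $cHc^{-1}$. Lemma 6.3(3) returns an element of $cH$ that depends only on these three sets. ∎

We can now prove the main result.

**Theorem 6.5**

1. *For every prime power $q$, the class $\mathrm{MAT}(q)$ is FP-learnable with an SPP-assistant. The time bounds are polynomial in $n$, $\log q$ and the characteristic $p$.*
2. *MAT is ZPP-learnable with an SPP-assistant.*
3. *MAT is FP-learnable with an SPP-assistant if and only if a primitive element of a given finite field can be computed in $\mathrm{FP}^{\mathrm{SPP}}$.*

*Proof.* A query to the assistant consists of proposed field data and an index $i$. The assistant checks the field data, using factorization, and answers no if they are invalid. Otherwise it answers with the $i$-th bit of GENERATORS$(H)$. This bit is computable for every query and every subgroup $H$, so we have an SPP-assistant. We also let it answer queries for bits of factorizations. A learner that has valid field data can now read off the generators.

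(1) In deterministic time polynomial in $p$ and $j$, one can construct $F_{p^j}$ [19] and a subset of it containing a primitive element [20]. The factorization of $p^j-1$ identifies such an element.

(2) A random monic polynomial of degree $j$ is primitive with probability at least $1/\mathrm{poly}(j,\log p)$. The learner samples and tests until it has valid field data.

(3) Constructing $F_{p^j}$ reduces deterministically to factoring polynomials over $F_p$ [19]. So an $\mathrm{FP}^{\mathrm{SPP}}$ algorithm for primitive elements supplies the field data. Conversely, run the learner on the target $\mathrm{GL}(1,q)$. Membership in this target is trivial, so the assistant becomes a language in SPP. We obtain generators of $F_q^\times$, and the factorization of $q-1$ lets us combine them into one. ∎

**Theorem 6.6** *Let a family of finite groups have a computable series in which each $\Gamma_i$ is a symmetric group, a group $\mathbf Z/N\mathbf Z$, or a group $\mathrm{GL}(n_i,p_i)$. The class of all their subgroups is ZPP-learnable with an SPP-assistant. It is FP-learnable with an SPP-assistant if the primes $p_i$ are polynomially bounded.*

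*Proof.* Combine Lemma 3.2 with Theorem 6.4, and obtain field data for each $p_i$ as in Theorem 6.5. ∎

For example, the Chinese remainder theorem and the congruence subgroups give such a series for $\mathrm{GL}(n,\mathbf Z/m\mathbf Z)$. The hypothesis concerns the encoding of the ambient group. It places no restriction on the composition factors of the target.

## 7 Separating the power of teaching assistants

An adversary argument shows that unambiguous assistants fail already on linear spaces.

**Theorem 7.1** *For every power $q$ of a prime $p$, neither $\mathrm{LS}(p)$ nor $\mathrm{MAT}(q)$ is FP-learnable with a UP-assistant.*

*Proof.* Subspaces of $F_p^n$ are groups of translation matrices in $\mathrm{GL}(n+1,q)$, so it suffices to treat $\mathrm{LS}(p)$. Run a supposed learner on the target $\{0\}$. Discard the polynomially many lines containing a nonzero vector that the assistant queries on an accepting path during this run.

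On each remaining line $\Lambda$ the learner must receive a different answer to some query of that run. Positive answers stay positive, so some negative answer becomes positive. Exponentially many lines share the same such query. Let $\pi_\Lambda$ be its accepting path for the target $\Lambda$. This path queries a nonzero vector of $\Lambda$, since otherwise it would accept for $\{0\}$.

Draw an arc from $\Lambda$ to $\Lambda'$ if $\pi_\Lambda$ queries a vector of $(\Lambda+\Lambda')\setminus\Lambda$. Each queried vector accounts for at most $p$ arcs, so the out-degrees are polynomial. For large $n$ there are therefore two lines with no arc in either direction. Both of their paths accept for the target $\Lambda+\Lambda'$. The paths are distinct, because $\pi_\Lambda$ queries a nonzero vector of $\Lambda$ and $\pi_{\Lambda'}$ does not. This contradicts unambiguity. ∎

## 8 Conclusions

An SPP-assistant suffices to learn all matrix groups over finite fields, and a UP-assistant does not. Two questions are left open. The first is whether primitive elements in large characteristic can be found in $\mathrm{FP}^{\mathrm{SPP}}$. By Theorem 6.5 this is exactly what is needed to remove the randomness from our learner. The second is whether the series in Theorem 6.6 can be constructed for an arbitrary black-box group given only by generators.
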